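\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{How Far Is a Dataset's Worth from Submodular?\\
Scaling Laws, Determinants, and Saturating\\ Matrix Spectral Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Best factor & Upper bound from\\
\midrule
Any concave $\phi$, worst kernel & between $\Delta(\phi)$ and $4\Delta(\phi)$ & a mixture of log-determinants\\
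Test error, large random pool in $\R^m$ & tends to $m$ & dataset size alone\\
Test error, worst pool, fixed noise & $(1+o(1))\ln n/\ln\ln n$ & one log-determinant\\
Test error, worst pool and noise & at least $n^{1/17}/5$ & \\
\bottomrule
\end{tabular}
\caption{\textbf{How closely the best submodular function tracks a matrix spectral function.} ``Test error'' is the reduction in test error in Bayesian linear regression, $n$ is the number of samples, and $\Delta(\phi)$ measures how far $\phi(x)$ is from convex in $\log x$. The lower bounds cover every submodular function, including ones designed with full knowledge of the data and the task.}
\end{table}

\begin{abstract}
Submodular functions are used as surrogates for the test performance of training sets. In isotropic linear regression, test performance is itself a matrix spectral function $X\mapsto\tr\phi(B_X)$ with $\phi$ concave. Such functions are submodular for all kernels $B$ only under a restrictive matrix monotonicity condition. We determine when they are \emph{close} to a submodular function. For every concave $\phi$, the best approximation factor equals, within a factor of four, the multiplicative distance from $\phi$ to the functions that are convex in $\log x$. Test performance fails this criterion, and we quantify the failure. For any data distribution with a density, on a large enough pool, every monotone submodular function is nearly indifferent to adding a dataset that identifies the whole model to an equally large dataset that reveals one direction of it. As a result, no submodular function asymptotically approximates test performance better than a scaling law that sees only dataset size. For $n$ samples at a fixed noise level, the optimal worst-case factor is $(1+o(1))\ln n/\ln\ln n$, and a determinantal objective attains it. When the noise may shrink, the factor is polynomial in $n$.
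\end{abstract}

\section{Introduction, Background, and Submodular Surrogates}

Bilmes, Bhatt and Das~\cite{bbd} observe that common ways of appraising a dataset are all submodular: neural scaling laws, the log Vendi score, determinantal (DPP) objectives and facility location. They compare several of these by how well they predict test accuracy, and they ask for better members of the family of \emph{matrix spectral functions} $\tr\phi(B_X)$. They also propose three saturating choices of $\phi$ that are only weakly submodular.

Two of those three choices give the exact test performance of a linear model (Section~\ref{sec:test}). This makes it possible to examine the premise behind submodular appraisal: \emph{is the worth of a dataset close to any submodular function at all?} We answer this for every concave $\phi$. The answer for test performance is no. This is so even though the worth is subadditive in this model, so that no two datasets are worth more together than the sum of their separate values.

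Exact submodularity is well understood. It holds for all kernels when $-\phi'$ is matrix monotone~\cite{ahp,fg,sagnol}, and only then~\cite{ls}. For other $\phi$, earlier work bounds how much the function itself violates diminishing returns. The weak submodularity constant in~\cite{bbd} is $\phi'(\varrho)/\phi'(0)$, where $\varrho$ is the spectral radius, and bounds of this kind are known for Bayesian experimental design~\cite{bian,chamon,thiery}. Such results do not determine whether a \emph{different}, submodular function can serve as a surrogate. The closest positive result we know is that the log-determinant is within a factor $1+\ln(1+\varrho)$ of the effective dimension~\cite{clv}; see also~\cite{cmp}. We improve that factor and show that no submodular function improves it further. Pointwise approximation between classes of set functions is studied in~\cite{goemans,bh,sketch,devanur}. Polynomial gaps between subadditive and submodular functions are known~\cite{sketch}, for examples without spectral structure.

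Section~\ref{sec:test} sets up the problem. Section~\ref{sec:criterion} gives the criterion for approximate submodularity, and Section~\ref{sec:sat} treats test performance. Section~\ref{sec:conc} concludes. The proofs and a discussion of limitations are in the appendices.

\section{Test Performance is a Matrix Spectral Function}
\label{sec:test}

A \emph{pool} is a finite family $(u_i)_{i\in V}$ of unit vectors, with repeats allowed. Let $B$ be its Gram matrix and $B_X$ the principal submatrix on $X\subseteq V$. Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$ and padded with zeros.

We call $\phi:\R_+\to\R_+$ \emph{admissible} if it is concave, non-decreasing, not identically zero, and $\phi(0)=0$. It is \emph{saturating} if, in addition, $\sup\phi=1$ and $\phi(x)\le\kappa x$ for some finite $\kappa$. The three normalized families proposed in~\cite{bbd} are saturating:
\[
1-(1+x)^{-\alpha},\qquad 1-e^{-x},\qquad x(1+x^\alpha)^{-1/\alpha}\qquad(\alpha>0).
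\]
The following standard computation gives them a statistical meaning.

\begin{lemma}[The Worth of a Dataset in Linear Regression]
\label{lem:test}
Let $\theta\sim N(0,I_m)$, and let a test input $z$ be independent of the training data with $\E zz^\top=I_m$. The test error $\E\langle\hat\theta-\theta,z\rangle^2$ after training on $X$ equals $m-\tr\phi(\tau B_X)$ in each of these cases.
\begin{enumerate}
\item The labels are $\langle\theta,u_i\rangle$ plus independent $N(0,1/\tau)$ noise, $\hat\theta$ is the posterior mean, and $\phi(x)=x/(1+x)$.
\item The labels are noiseless, $\hat\theta$ is obtained by gradient flow on $\frac12\sum_{i\in X}\langle\hat\theta-\theta,u_i\rangle^2$ from zero for time $\tau/2$, and $\phi(x)=1-e^{-x}$.
\end{enumerate}
\emph{(Proof in Appendix~\ref{app:background}.)}
\end{lemma}

Thus $\tau$ is a signal-to-noise ratio or a compute budget. We measure a surrogate by its multiplicative error.

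\begin{definition}[Distortion]
For $f:2^V\to\R_+$, let $\dist(f)$ be the infimum of the numbers $C$ for which some submodular $g$ satisfies $f(X)\le g(X)\le Cf(X)$ for all $X\subseteq V$.
\end{definition}

Two of our results also cover weakly submodular surrogates, and assume nothing about how $g$ is calibrated to $f$. Write $g(W\mid X)=g(W\cup X)-g(X)$.

\begin{definition}[$\zeta$-Appraisal]
For $\zeta\in(0,1]$, a \emph{$\zeta$-appraisal} is a non-decreasing set function $g$ with $g(\emptyset)=0$ that is $\zeta$-weakly DR submodular. That is, $g(\{i\}\mid X)\ge\zeta\,g(\{i\}\mid Y)$ whenever $X\subseteq Y$ and $i\notin Y$.
\end{definition}

A normalized monotone submodular function is a $\zeta$-appraisal for every $\zeta$.

\section{Approximate Submodularity is Convexity on a Log Scale}
\label{sec:criterion}

For admissible $\phi$, define
\[
\Delta(\phi)=\sup_{T\ge1}\ \sup_{x_1,\dots,x_T>0}\
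\frac{\phi\big((x_1\cdots x_T)^{1/T}\big)}{\frac1T\sum_{j=1}^T\phi(x_j)}\ \in[1,\infty].
\]
This is the largest factor by which $u\mapsto\phi(e^u)$ exceeds its convex envelope. No matrices appear in its definition.

\begin{theorem}[The Distance to Submodularity]
\label{thm:criterion}
For every admissible $\phi$,
\[
\Delta(\phi)\ \le\ \sup_{B\succeq0}\ \dist\big(X\mapsto\tr\phi(B_X)\big)\ \le\ 4\Delta(\phi),
\]
where $B$ ranges over real positive semidefinite matrices of all sizes. If $\Delta(\phi)<\infty$, the upper bound is achieved by
\begin{equation}
\label{eq:mixture}
g(X)=\alpha\rank B_X+\beta\tr B_X+\int_{(0,\infty)}\ln\det(I+B_X/t)\,d\nu(t),
\end{equation}
where $\alpha,\beta\ge0$ and the positive measure $\nu$ depend only on $\phi$.
\emph{(Proof in Appendix~\ref{app:criterion}.)}
\end{theorem}

This is a stability version of the characterization in~\cite{ahp,fg,ls}. An arbitrary submodular surrogate has exponentially many free values and can be tailored to the kernel. In the worst case, all of that freedom gains at most a factor of four over a fixed spectral formula.

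\begin{corollary}[Power Laws and Saturation]
\label{cor:examples}
Let $\phi$ be admissible.
\begin{enumerate}
\item If $\phi(sx)\ge c\,s^\eta\phi(x)$ for all $s\ge1$ and $x>0$, where $c,\eta\in(0,1]$, then $\Delta(\phi)\le1/(c\eta\ln2)$.
\item If $\phi$ is continuous at $0$ and $\phi(x)=o(\log x)$ as $x\to\infty$, then $\Delta(\phi)=\infty$.
\end{enumerate}
\emph{(Proof in Appendix~\ref{app:criterion}.)}
\end{corollary}

For example, $\min(x,\sqrt x)$ has bounded distortion although it is not even differentiable. Every saturating function has unbounded distortion, and we next determine how large it is.

\section{Test Performance is Far from Submodular}
\label{sec:sat}

\subsection{On Large Pools, a Scaling Law is an Optimal Surrogate}

The failure does not require a specially chosen data distribution.

\begin{theorem}[Large Pools Defeat Every Submodular Appraisal]
\label{thm:pool}
Let $m\ge2$ and $\eps\in(0,1)$. Draw $u_1,u_2,\dots$ independently from a distribution on the unit sphere of a separable real Hilbert space that gives probability zero to every subspace of dimension less than $m$. Almost surely, for all large $n$, the pool $u_1,\dots,u_n$ has the following property. For every $\eps$-appraisal $g$ there are subsets $A,A'$ with $|A|=|A'|$ and
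\[
g(A\cup A')\le(1+\eps)\,g(A),\qquad
\sum_{j\ge2}\lambda_j(B_A)\le\eps,\qquad
\lambda_m(B_{A'})\ge1/\eps .
\]
\emph{(Proof in Appendix~\ref{app:pool}.)}
\end{theorem}

The hypothesis holds for any density on the sphere of $\R^m$. It holds for every $m$ for the Gaussian kernel features of a distribution without atoms, since the features of distinct points are linearly independent.

Consider the first model of Lemma~\ref{lem:test}. Training on $A'$ leaves posterior variance at most $\eps/\tau$ in every direction. Training on $A$ leaves variance at least $1/(1+\tau\eps)$ throughout a subspace of dimension $m-1$. Yet $A$ maximizes $g$ over all subsets of $A\cup A'$ to within a factor $1+\eps$. A multiplicative guarantee for a submodular surrogate, whether $1-1/e$ or $1-\eps$, therefore cannot by itself guarantee good test performance.

\begin{corollary}[Size Alone is Optimal]
\label{cor:size}
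Fix a saturating $\phi$ and $\tau>0$. Let $f_n(X)=\tr\phi(\tau B_X)$ on the first $n$ samples of Theorem~\ref{thm:pool}. Almost surely, $\liminf_n\dist(f_n)\ge m$. If the ambient space is $\R^m$, then $\dist(f_n)\to m$, and the factor $m$ is achieved by the scaling law $g(X)=m\,\phi(\tau|X|/m)$.
\emph{(Proof in Appendix~\ref{app:pool}.)}
\end{corollary}

\subsection{At Fixed Noise, the DPP is an Optimal Surrogate}

We now bound the number of samples and leave the dimension free.

\begin{theorem}[The Sharp Rate at Fixed Noise]
\label{thm:log}
Fix a saturating $\phi$ and $\tau>0$. As $n\to\infty$, the supremum of $\dist\big(X\mapsto\tr\phi(\tau B_X)\big)$ over pools of $n$ samples is
\[
(1+o(1))\,\frac{\ln n}{\ln\ln n}.
\]
The upper bound is achieved by a multiple of $\ln\det\big(I+\phi(\tau)(\ln n)B_X\big)$.
\emph{(Proof in Appendix~\ref{app:design}.)}
\end{theorem}

The leading constant is the same for all saturating functions. The determinant used here corresponds to a noise variance smaller than the true one by a factor of order $\ln n$.

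\subsection{At Low Noise, the Gap is Polynomial}

Exact rank is submodular, and $\tr\phi(\tau B_X)$ tends to $\rank B_X$ as $\tau\to\infty$. One might therefore expect a bound logarithmic in $n$ to hold for every $\tau$. It does not.

\begin{theorem}[Polynomial Distance from Submodularity]
\label{thm:poly}
There is an absolute constant $c>0$ such that the following holds for every saturating $\phi$ and all sufficiently large $n$. Write $f(X)=\tr\phi(\tau B_X)$.
\begin{enumerate}
\item There are a pool of $n$ samples and $\tau>0$ with $\dist(f)\ge n^{1/17}/5$.
\item There are a pool of $n$ samples and $\tau>0$ such that every $n^{-c}$-appraisal $g$ has nonempty subsets $A,A'$ with $|A|=|A'|$ and
\[
g(A\cup A')\le(1+n^{-c})\,g(A),\qquad f(A)\le n^{-c}f(A').
\]
\end{enumerate}
\emph{(Proof in Appendix~\ref{app:design}.)}
\end{theorem}

A saturating function is a soft count of the eigenvalues above a threshold. Theorem~\ref{thm:poly} thus says that this form of numerical rank is polynomially far from every submodular function.

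All of the lower bounds use one mechanism. We build long chains of samples whose total worth is small. Each step of a chain belongs to a group of parallel steps whose joint worth is large. Submodularity forces a surrogate to pay for each step, so it overvalues the chain. Arranging the chains in a tree needs exponentially many samples. For Theorems~\ref{thm:log} and~\ref{thm:poly} we regroup the chains at every step according to an error-correcting code, which needs only polynomially many distinct vectors.

\section{Conclusions and Future Work}
\label{sec:conc}

Matrix monotonicity decides when a matrix spectral function is submodular, and convexity in $\log x$ decides when it is approximately so. Test performance in linear regression satisfies neither condition. Scaling laws and DPP objectives are each optimal submodular surrogates for it, in different regimes.

Two quantitative questions remain. One is the exact exponent in Theorem~\ref{thm:poly}. The other is whether surrogates of the form~\eqref{eq:mixture} are exactly optimal in the worst case.

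\begin{thebibliography}{99}\small
\bibitem{bbd} J.~A. Bilmes, G.~Bhatt and A.~M. Das. How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions. arXiv:2605.29448, 2026.
\bibitem{ahp} K.~Audenaert, F.~Hiai and D.~Petz. Strongly subadditive functions. \emph{Acta Math. Hungar.} 128, 2010.
\bibitem{fg} S.~Friedland and S.~Gaubert. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. \emph{Linear Algebra Appl.} 438, 2013.
\bibitem{sagnol} G.~Sagnol. Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental design. arXiv:1007.4152, 2010.
\bibitem{ls} M.~Lewin and J.~Sabin. A family of monotone quantum relative entropies. \emph{Lett. Math. Phys.} 104, 2014.
\bibitem{bian} A.~A. Bian, J.~M. Buhmann, A.~Krause and S.~Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. ICML, 2017.
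\bibitem{chamon} L.~F.~O. Chamon and A.~Ribeiro. Approximate supermodularity bounds for experimental design. NeurIPS, 2017.
\bibitem{thiery} T.~Thiery and J.~Ward. Two-sided weak submodularity for matroid constrained optimization and regression. arXiv:2102.09644, 2021.
\bibitem{clv} D.~Calandriello, A.~Lazaric and M.~Valko. Second-order kernel online convex optimization with adaptive sketching. ICML, 2017.
\bibitem{cmp} M.~B. Cohen, C.~Musco and J.~Pachocki. Online row sampling. APPROX/RANDOM, 2016.
\bibitem{goemans} M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata and V.~Mirrokni. Approximating submodular functions everywhere. SODA, 2009.
\bibitem{bh} M.-F. Balcan and N.~J.~A. Harvey. Submodular functions: learnability, structure, and optimization. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{sketch} A.~Badanidiyuru, S.~Dobzinski, H.~Fu, R.~Kleinberg, N.~Nisan and T.~Roughgarden. Sketching valuation functions. SODA, 2012.
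\bibitem{devanur} N.~R. Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma and M.~Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.
\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{iw} M.~Imase and B.~M. Waxman. Dynamic Steiner tree problem. \emph{SIAM J. Discrete Math.} 4, 1991.
\bibitem{horn} A.~Horn. On the eigenvalues of a matrix with prescribed singular values. \emph{Proc. Amer. Math. Soc.} 5, 1954.
\bibitem{gmd} Y.~Jiang, W.~W. Hager and J.~Li. The geometric mean decomposition. \emph{Linear Algebra Appl.} 396, 2005.
\bibitem{bs} C.~Bennett and R.~Sharpley. \emph{Interpolation of Operators}. Academic Press, 1988.
\bibitem{nw} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.} 49, 1994.
\end{thebibliography}

\appendix

\section{Background on Submodularity and Spectra}
\label{app:background}

Every $\zeta$-appraisal $g$ satisfies
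\begin{equation}
\label{eq:dr}
g(W\mid Y)\le\zeta^{-1}g(W\mid X)\qquad\text{for all $W$ and all $X\subseteq Y$.}
\end{equation}
To see this, add the elements of $W$ one at a time to both $X$ and $Y$. An element already in the larger set gains zero there and a non-negative amount in the smaller set. The definition covers every other element.

If $f$ is non-decreasing with $f(\emptyset)=0$, then the function $g$ in the definition of $\dist(f)$ may be taken to be a $1$-appraisal. Indeed, $\bar g(X)=\min_{Y\supseteq X}g(Y)$ is non-decreasing and satisfies $f\le\bar g\le g$. Applying the submodular inequality for $g$ to two minimizers shows that $\bar g$ is submodular.

We use the following standard facts~\cite{bhatia}. Here $B$ is the Gram matrix of arbitrary vectors $v_i$.
\begin{itemize}
\item[(F1)] $B_X$ and $\Sigma_X=\sum_{i\in X}v_iv_i^\top$ have the same nonzero eigenvalues, and each $\lambda_j$ is monotone in the semidefinite order. Hence $\tr\phi(B_X)$ is non-decreasing in $X$ for admissible $\phi$.
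\item[(F2)] For any subspace of dimension at most $b$, the sum $\sum_{j>b}\lambda_j(B_X)$ is at most the sum of the squared distances from the $v_i$, $i\in X$, to that subspace.
\item[(F3)] If $M'-M$ is positive semidefinite of rank at most one, then $\lambda_{j+1}(M')\le\lambda_j(M)\le\lambda_j(M')$.
\end{itemize}
For saturating $\phi$ and any integer $b\ge0$, we also have
\begin{equation}
\label{eq:tail}
\tr\phi(B_X)\le b+\kappa\sum_{j>b}\lambda_j(B_X).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The test error is $\E\|\hat\theta-\theta\|^2$. In the first case, this is the trace of the posterior covariance $(I+\tau\Sigma_X)^{-1}$. In the second case, $\hat\theta-\theta=-e^{-\tau\Sigma_X/2}\theta$, so the error is $\tr e^{-\tau\Sigma_X}$. Now apply (F1).
\end{proof}

\section{Ladders}
\label{app:ladder}

This section contains the combinatorial part of the lower bounds. Forcing many small payments along a cheap path is a familiar idea from lower bounds for online algorithms, such as~\cite{iw}.

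\begin{definition}[Ladder]
A \emph{ladder} of height $T$ and width $D$ in $V$ consists of a finite index set $\Omega$, a chain
\[
\emptyset=P_{\omega,0}\subseteq P_{\omega,1}\subseteq\dots\subseteq P_{\omega,T}\subseteq V
\]
for each $\omega\in\Omega$, and partitions $\mathcal Q_1,\dots,\mathcal Q_T$ of $\Omega$ into blocks of size $D$. For a block $Q\in\mathcal Q_t$, put
\[
Q^-=\bigcup_{\omega\in Q}P_{\omega,t-1},\qquad Q^+=\bigcup_{\omega\in Q}P_{\omega,t}.
\]
\end{definition}

The simplest example is the \emph{tree ladder}. Take disjoint sets $E_\sigma\subseteq V$, one for each word $\sigma$ over $[D]$ of length $1,\dots,T$. Write $\sigma|s$ for the prefix of length $s$. Let $\Omega=[D]^T$ and $P_{\omega,t}=\bigcup_{s\le t}E_{\omega|s}$. A block of $\mathcal Q_t$ consists of the words that agree outside position $t$. If $\omega\in Q\in\mathcal Q_t$ and $\sigma=\omega|(t-1)$, then
\[
Q^-=P_{\omega,t-1},\qquad Q^+=Q^-\cup E_{\sigma1}\cup\dots\cup E_{\sigma D}.
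\]

For any ladder and any $\zeta$-appraisal $g$, let $c_t=\E_\omega\,g(P_{\omega,t})$. All averages are uniform. We claim that
\begin{equation}
\label{eq:ladder}
\E_{Q\in\mathcal Q_t}\big[g(Q^+)-g(Q^-)\big]\le\frac D\zeta\,(c_t-c_{t-1}).
\end{equation}
Build $Q^+$ from $Q^-$ by adding the sets $P_{\omega,t}$, $\omega\in Q$, one at a time. The current set always contains $P_{\omega,t-1}$. By~\eqref{eq:dr}, adding $P_{\omega,t}$ therefore gains at most $\zeta^{-1}[g(P_{\omega,t})-g(P_{\omega,t-1})]$. Summing over $\omega\in Q$ and averaging over $Q$ gives~\eqref{eq:ladder}.

\begin{lemma}[Ladders Force Distortion]
\label{lem:dist}
Let $f$ be non-decreasing with $f(\emptyset)=0$. Suppose that every chain and block of a ladder satisfies $f(P_{\omega,T})\le f_{\rm ch}$, $f(Q^-)\le f_-$ and $f(Q^+)\ge f_+$. Then
\[
\dist(f)\ge\frac{f_+}{f_-+(D/T)f_{\rm ch}}.
\]
\end{lemma}

\begin{proof}
Let $g$ be a $1$-appraisal with $f\le g\le Cf$. Summing~\eqref{eq:ladder} over $t$ gives $T(f_+-Cf_-)\le Dc_T\le DCf_{\rm ch}$.
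\end{proof}

\begin{lemma}[Tall Ladders Force Indifference]
\label{lem:tall}
Let $\eps\in(0,1)$ and $M=\lceil D/\eps^3\rceil$. Consider a ladder with $T>M\lceil\log_2M\rceil$, and put $N=|\bigcup_\omega P_{\omega,T}|$. For every $\eps$-appraisal $g$ there is a set $X$ with these properties.
\begin{enumerate}
\item Either $X=P_{\omega,T}$ for some $\omega$, or $X=Q^-$ for some $Q\in\mathcal Q_t$ with $t\ge2$.
\item For every $A\supseteq X$ with $|A|\ge N$, there is a set $A'$ that contains some $Q^+$ and satisfies $|A'|=|A|$ and $g(A\cup A')\le(1+\eps)g(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find $X$ of the stated form, and a set $Y=Q^+$, with
\begin{equation}
\label{eq:smallgain}
g(Y\mid X)\le\eps^2g(X).
\end{equation}
If a block at some level $t\ge2$ has $g(Q^+)-g(Q^-)\le\eps^2g(Q^-)$, take $X=Q^-$ and $Y=Q^+$.

Suppose there is no such block. Monotonicity gives $\E_{Q\in\mathcal Q_t}g(Q^-)\ge c_{t-1}$, so~\eqref{eq:ladder} yields $c_t\ge(1+1/M)c_{t-1}$ for all $t\ge2$. Since $(1+1/M)^M\ge2$, we get $c_T\ge Mc_1$. Choose $X=P_{\omega,T}$ with $g(X)\ge c_T$. Choose $Q\in\mathcal Q_1$ with $\sum_{\omega'\in Q}g(P_{\omega',1})\le Dc_1$, and let $Y=Q^+$. By~\eqref{eq:dr},
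\[
g(Y\mid X)\le Dc_1/\eps\le\eps^2Mc_1\le\eps^2g(X).
\]
This proves~\eqref{eq:smallgain}.

Now let $A\supseteq X$ with $|A|\ge N\ge|Y|$. Choose $A'$ with $Y\subseteq A'\subseteq Y\cup A$ and $|A'|=|A|$. Then
\[
g(A'\mid A)=g(Y\mid A)\le\eps^{-1}g(Y\mid X)\le\eps\,g(X)\le\eps\,g(A).\qedhere
\]
\end{proof}

\section{Proofs that Approximate Submodularity is Convexity on a Log Scale}
\label{app:criterion}

The lower bound uses a special case of a theorem of Horn~\cite{horn}, known as the geometric mean decomposition~\cite{gmd}. We include its proof.

\begin{lemma}[Equal Pivots]
\label{lem:gmd}
Let $x_1,\dots,x_T>0$ have geometric mean $a$. There is a real lower triangular matrix $G$, with all diagonal entries $\sqrt a$, such that $GG^\top$ has eigenvalues $x_1,\dots,x_T$.
\end{lemma}

\begin{proof}
We show by induction that some orthogonal conjugate of $\operatorname{diag}(x_1,\dots,x_T)$ has all its Cholesky pivots equal to $a$. The case $T=1$ is clear. For $T\ge2$, reorder so that $x_1\ge a\ge x_2$. Rotate the first two coordinates until the top left entry is $a$. The Schur complement of that entry is $\operatorname{diag}(x_1x_2/a,x_3,\dots,x_T)$, whose diagonal entries again have geometric mean $a$. An orthogonal change of the last $T-1$ coordinates conjugates this complement and fixes the first pivot, so induction applies. Let $G$ be the Cholesky factor of the resulting matrix.
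\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\textbf{Lower bound.} Fix $x_1,\dots,x_T>0$, and take $a$ and $G$ from Lemma~\ref{lem:gmd}. Let $V$ be the set of words over $[D]$ of length $1,\dots,T$, and let $(e_\sigma)_{\sigma\in V}$ be orthonormal. For a word $\sigma$ of length $t$, put
\[
v_\sigma=\sum_{j=1}^tG_{tj}\,e_{\sigma|j}.
\]
Let $B$ be the Gram matrix of these vectors and $f(X)=\tr\phi(B_X)$. Use the tree ladder with $E_\sigma=\{\sigma\}$.

Every full chain has Gram matrix $GG^\top$, so its value is $F=\sum_j\phi(x_j)$. Every $Q^-$ lies in a chain, so $f(Q^-)\le F$. The vectors $v_{\sigma1},\dots,v_{\sigma D}$ have the form $w+\sqrt a\,e_{\sigma i}$, with a common $w$ orthogonal to all the $e_{\sigma i}$. Their Gram matrix is therefore at least $aI_D$, and $f(Q^+)\ge D\phi(a)$. Lemma~\ref{lem:dist} gives
\[
\dist(f)\ge\frac{D\phi(a)}{F(1+D/T)}.
\]
As $D\to\infty$, the right side tends to $\phi(a)/(F/T)$. Taking the supremum over $x_1,\dots,x_T$ gives $\Delta(\phi)$.

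\medskip\noindent
\textbf{Upper bound.} For $x>0$, define
\[
\chi(x)=\inf\Big\{\frac1T\sum_{j=1}^T\phi(s_jx)\ :\ T\ge1,\ s_j>0,\ \prod_js_j=1\Big\}.
\]
Then $\phi/\Delta(\phi)\le\chi\le\phi$. As an infimum of concave non-decreasing functions of $x$, the function $\chi$ is concave and non-decreasing. In particular, it is continuous on $(0,\infty)$.

Given two lists with geometric means $x$ and $y$, repeat them until they have equal length and concatenate them. The result has geometric mean $\sqrt{xy}$. Hence $\chi(\sqrt{xy})\le(\chi(x)+\chi(y))/2$, and by continuity $u\mapsto\chi(e^u)$ is convex.

Concavity says that the left derivative of $\chi$ is at least its right derivative. Convexity in $\log x$ says the reverse. So $\chi$ is differentiable. Put $p(x)=x\chi'(x)\ge0$. Then $p(x)$ is non-decreasing, $p(x)/x$ is non-increasing, and
\begin{equation}
\label{eq:chi}
\chi(x)=\alpha_0+\int_0^xp(y)\,\frac{dy}y,\qquad\text{where }\alpha_0=\chi(0+)\ge0.
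\end{equation}
The integral is finite, so $p(0+)=0$.

We use the usual concave majorant of a quasi-concave function~\cite{bs}. Let
\[
\bar p(y)=\inf_{x>0}\ p(x)(1+y/x).
\]
This function is concave and non-decreasing. Since $p(y)\le p(x)\max(1,y/x)$, we have $p\le\bar p$. Taking $x=y$ gives $\bar p\le2p$, and so $\bar p(0+)=0$. Write the right derivative of $\bar p$ as $\beta_0+\mu((y,\infty))$, with $\beta_0\ge0$ and $\mu$ a positive measure on $(0,\infty)$. Then
\[
\bar p(y)=\beta_0y+\int\min(y,t)\,d\mu(t).
\]
The number $ty/(t+y)$ lies between $\frac12\min(y,t)$ and $\min(y,t)$. Hence
\[
\tilde p(y)=\beta_0y+\int\frac{ty}{t+y}\,d\mu(t)
\]
satisfies $p/2\le\tilde p\le2p$. Set $\psi(0)=0$, and for $x>0$ set
\[
\psi(x)=\alpha_0+\int_0^x\tilde p(y)\,\frac{dy}y
=\alpha_0+\beta_0x+\int t\ln(1+x/t)\,d\mu(t).
\]
By~\eqref{eq:chi}, $\chi/2\le\psi\le2\chi$. If $\Delta=\Delta(\phi)$ is finite, it follows that $\phi\le2\Delta\psi\le4\Delta\phi$.

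The function $g(X)=2\Delta\tr\psi(B_X)$ has the form~\eqref{eq:mixture}. It is submodular because $\rank B_X$, $\tr B_X$ and each $\ln\det(I+B_X/t)$ are. Summing the scalar inequalities over the eigenvalues of $B_X$ gives $\tr\phi(B_X)\le g(X)\le4\Delta\tr\phi(B_X)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For the first part, we claim that $\phi(sx)\ge c\eta\ln(1+s)\,\phi(x)$ for all $s>0$. For $s\le1$, concavity gives $\phi(sx)\ge s\phi(x)$, and $s\ge\ln(1+s)$. For $s\ge1$, use $s^\eta\ge\ln(1+s^\eta)\ge\eta\ln(1+s)$. If $\prod_js_j=1$, convexity of $\ln(1+e^u)$ gives $\frac1T\sum_j\ln(1+s_j)\ge\ln2$. The bound follows.

For the second part, the function $\chi(e^u)$ above is convex, non-decreasing and $o(u)$ as $u\to\infty$. It is therefore constant. Since $\chi\le\phi$ and $\phi(0+)=0$, the constant is zero. As $\phi(x)>0$ for $x>0$, this gives $\Delta(\phi)=\infty$.
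\end{proof}

\section{Proofs for Large Pools}
\label{app:pool}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
We build a finite template from points in the support of the distribution, and then find an approximate copy of it in the sample. Any ball around a support point has positive probability. By hypothesis, it therefore contains $m$ linearly independent support points.

Let $D=m$, and fix $T$ as required by Lemma~\ref{lem:tall}. We choose, level by level, a support point $w_\sigma$ for each word $\sigma$ over $[m]$ of length $1,\dots,T$, together with integers $k_1\le\dots\le k_T$. Start with linearly independent $w_1,\dots,w_m$. Once level $t$ is chosen, take $k_t$ so large that, for each family of $m$ siblings at that level, $k_t$ times the least eigenvalue of their Gram matrix is at least $2/\eps$. If $t<T$, then for each $\sigma$ of length $t$ choose linearly independent $w_{\sigma1},\dots,w_{\sigma m}$ within distance
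\[
\eta_t=\sqrt{\eps/(2T^3k_t)}
\]
of $w_\sigma$. The $\eta_t$ are non-increasing, so $\|w_\sigma-w_{\sigma|s}\|\le T\eta_s$ for every nonempty prefix $\sigma|s$.

For $\sigma$ of length $t$, let $E_\sigma$ consist of $k_t$ copies of $w_\sigma$. Put $N=\sum_\sigma|E_\sigma|$, and let $R_\sigma$ consist of $N$ further copies of $w_\sigma$. The template is the disjoint union of all these sets, and it carries the tree ladder on the $E_\sigma$. For $\sigma$ of length $t$, let $A_\sigma=R_\sigma\cup\bigcup_{s\le t}E_{\sigma|s}$. Applying (F2) to the line through $w_\sigma$ gives
\[
\sum_{j\ge2}\lambda_j(B_{A_\sigma})\le\sum_{s\le t}k_sT^2\eta_s^2\le\eps/2 .
\]
By (F1) and the choice of the $k_t$, every block satisfies $\lambda_m(B_{Q^+})\ge2/\eps$.

These finitely many quantities depend continuously on the template vectors. There is thus a radius $\eta>0$ such that the bounds still hold, with $\eps$ in place of $\eps/2$ and $1/\eps$ in place of $2/\eps$, after each template element is moved by at most $\eta$. Almost surely, the $\eta$-ball around each $w_\sigma$ receives infinitely many samples. For all large $n$, we can therefore replace the template elements by distinct samples among $u_1,\dots,u_n$.

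Given an $\eps$-appraisal $g$, apply Lemma~\ref{lem:tall} to this copy of the ladder. The resulting set is $X=\bigcup_{s\le t}E_{\sigma|s}$ for some word $\sigma$ of length $t\ge1$. Take $A=A_\sigma$, which contains $X$ and has at least $N$ elements. The lemma supplies $A'$. Since $A'$ contains some $Q^+$, we have $\lambda_m(B_{A'})\ge1/\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Fix $\eps$ and let $n$ be large. Let $g$ be a $1$-appraisal with $f_n\le g\le Cf_n$. Theorem~\ref{thm:pool} and~\eqref{eq:tail} give
\[
m\,\phi(\tau/\eps)\le f_n(A')\le g(A\cup A')\le(1+\eps)Cf_n(A)\le(1+\eps)(1+\kappa\tau\eps)\,C .
\]
Letting $\eps\to0$ along a sequence shows that $\liminf_n\dist(f_n)\ge m$ almost surely.

In $\R^m$, the $m$ eigenvalues of $\tau\Sigma_X$ sum to $\tau|X|$. Subadditivity and concavity of $\phi$ give
\[
\phi(\tau|X|/m)\le\phi(\tau|X|)\le f_n(X)\le m\,\phi(\tau|X|/m).
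\]
The last expression is a concave function of $|X|$, so it is submodular. It lies between $f_n$ and $mf_n$.
\end{proof}

\section{Proofs of the Sharp and Polynomial Bounds}
\label{app:design}

\subsection{A Ladder from a Design}

Let $S_1,\dots,S_T\subseteq[d]$ have size $r$ and pairwise intersections of size at most $k$. Such a family is a design in the sense of Nisan and Wigderson~\cite{nw}. We obtain designs from codes: a word $\gamma\in[q]^r$ gives the set $\{(i,\gamma_i):i\in[r]\}$ in a universe of size $d=qr$. The intersection of two such sets has one element for each position where the words agree.

Let $\Omega=\{0,1\}^d$, and write $\omega[S]$ for the restriction of $\omega$ to $S$. Take orthonormal vectors $e_{j,y}$ for $j\in[T]$ and $y\in\{0,1\}^{S_j}$. Given $a>0$ and $L>1$, define a vector for each element of $V=\Omega\times[T]$ by
\begin{equation}
\label{eq:vectors}
v_{\omega,t}=\sqrt a\,\sum_{j=1}^tL^{t-j}\,e_{j,\omega[S_j]} .
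\end{equation}
Let $P_{\omega,t}=\{(\omega,s):s\le t\}$. A block of $\mathcal Q_t$ consists of the strings that agree outside $S_t$. This is a ladder of height $T$ and width $D=2^r$.

\begin{lemma}[Spectra of the Design Ladder]
\label{lem:design}
Let $B$ be the Gram matrix of~\eqref{eq:vectors}. Put $\delta=Ta/(L^2-1)$ and $b=\sum_{i\le k}\binom ri$. Every chain and block satisfies:
\begin{enumerate}
\item[(a)] $\sum_{j>1}\lambda_j(B_{P_{\omega,T}})\le\delta$;
\item[(b)] $\rank B_{Q^-}\le T2^k$;
\item[(c)] $\sum_{j>b}\lambda_j(B_{Q^-})\le D\delta$;
\item[(d)] $\lambda_D(B_{Q^+})\ge a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\le t$,
\begin{equation}
\label{eq:near}
\|v_{\omega,s}-L^{s-t}v_{\omega,t}\|^2=a\sum_{j=s+1}^tL^{2(s-j)}\le\frac a{L^2-1}.
\end{equation}
Part (a) follows from (F2), applied to the line through $v_{\omega,T}$.

Fix $Q\in\mathcal Q_t$. Parts (b) and (c) are trivial for $t=1$, so assume $t\ge2$ for those parts. As $\omega$ ranges over $Q$, only its coordinates in $S_t$ vary. For $j<t$, the string $\omega[S_j]$ depends on at most $k$ of these coordinates. The vectors of $Q^-$ therefore involve at most $T2^k$ basis vectors, which proves (b).

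For (c), consider the matrix with rows $v_{\omega,t-1}$, $\omega\in Q$. Each column is a function of $\omega[S_t]\in\{0,1\}^r$ that depends on at most $k$ coordinates. It is thus a multilinear polynomial of degree at most $k$. These polynomials form a space of dimension $b$, so the rows span a subspace of dimension at most $b$. By~\eqref{eq:near}, each of the at most $DT$ vectors of $Q^-$ has squared distance at most $a/(L^2-1)$ from that subspace. Now apply (F2).

For (d), the $D$ strings $\omega[S_t]$, $\omega\in Q$, are distinct. The terms with $j=t$ in~\eqref{eq:vectors} therefore contribute $aI_D$ to the Gram matrix of $(v_{\omega,t})_{\omega\in Q}$. The other terms are orthogonal to these and contribute a positive semidefinite matrix. Now apply (F1).
\end{proof}

We use two designs, both obtained by the greedy Gilbert--Varshamov argument. Let $H$ be the binary entropy function. Recall that $\sum_{i\le\gamma r}\binom ri\le2^{H(\gamma)r}$ for $\gamma\le1/2$.

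\paragraph{Design I.} Given $T\ge3$, put $\ell=\lceil\log_2T\rceil$, $r=8\ell$ and $q=2$. Since $H(9/32)<7/8$, a Hamming ball of radius $9\ell/4$ has at most $2^{7\ell}$ words. Greedy selection therefore gives at least $2^\ell\ge T$ words with pairwise distances above $9\ell/4$. Keeping $T$ of them, we have $k<r-9\ell/4$, and so
\begin{equation}
\label{eq:designI}
T2^k\le DT^{-5/4},\qquad |V|=T2^{16\ell}\le(2T)^{17}.
\end{equation}
With this design we take $a=\ln T$ and $L^2=1+T\ln^2T$, so that $\delta=1/\ln T$.

\paragraph{Design II.} Let $r$ be a multiple of $4$, and let $q=2^{12}$. At most $2^rq^{3r/4}$ words agree with a given word in $r/4$ or more positions. Greedy selection therefore gives $T=q^{r/4}/2^r=4^r$ words with $k\le r/4$. Since $H(1/4)<0.82$,
\begin{equation}
\label{eq:designII}
b\le2^{0.82r},\qquad |V|=2^{4098r}.
\end{equation}
With this design we take $a=1$ and $L^2=1+DT$, so that $D\delta=1$.

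\subsection{Fixed Noise}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
The function $x\mapsto\phi(\tau x)$ is saturating, so we may assume $\tau=1$.

\medskip\noindent
\textbf{Upper bound.} Put $s=\ln n$ and $\psi(x)=\ln(1+\phi(1)sx)$. All eigenvalues of every $B_X$ lie in $[0,n]$. Concavity gives $\phi(x)\ge\phi(1)x$ for $x\le1$. Together with monotonicity, this yields
\[
\frac{\psi(x)}{\phi(x)}\le
\begin{cases}
s,&0<x\le1,\\
\ln(1+s^2)/\phi(1),&1\le x\le s,\\
\ln(1+sn)/\phi(s),&s\le x\le n.
\end{cases}
\]
Each of these bounds is at most $(1+o(1))s$. In the other direction, concavity and monotonicity of $\psi$ give
\[
\frac{\psi(x)}{\phi(x)}\ge\frac{\psi(x)}{\min(\kappa x,1)}\ge\psi(1/\kappa)=(1+o(1))\ln s .
\]
The submodular function $\tr\psi(B_X)/\psi(1/\kappa)$ therefore achieves the claimed factor.

\medskip\noindent
\textbf{Lower bound.} Use Design I. Replace each vector $v$ in~\eqref{eq:vectors} by $\lceil\|v\|^2\rceil$ copies of $v/\|v\|$, and make the same replacement in every set of the ladder. Since $\|v\|^2\ge a\ge1$, each matrix $\Sigma_X$ is replaced by one between $\Sigma_X$ and $2\Sigma_X$. By Lemma~\ref{lem:design}(a), (b), (d), together with~\eqref{eq:tail} and~\eqref{eq:designI}, we may take
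\[
f_{\rm ch}=1+\frac{2\kappa}{\ln T},\qquad f_-=DT^{-5/4},\qquad f_+=D\,\phi(\ln T).
\]
Lemma~\ref{lem:dist} gives distortion at least
\[
\frac{T\,\phi(\ln T)}{T^{-1/4}+1+2\kappa/\ln T}=(1-o(1))\,T .
\]
The pool has at most $(2T)^{17}\cdot2aTL^{2T}=\exp\big((1+o(1))T\ln T\big)$ samples. For any fixed $\gamma<1$, the choice $T=\lfloor\gamma\ln n/\ln\ln n\rfloor$ makes this at most $n$ when $n$ is large. Adding samples cannot decrease the distortion, because a surrogate restricts to any smaller pool. Letting $\gamma\to1$ completes the proof.
\end{proof}

\subsection{Low Noise}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Here we convert vectors to unit length without repeating them. Let $(v_i)$ have Gram matrix $\tilde B$. Choose $\tau\ge\max_i\|v_i\|^2$ and a unit vector $e_0$ orthogonal to all the $v_i$, and put
\[
u_i=\frac{v_i}{\sqrt\tau}+\sqrt{1-\frac{\|v_i\|^2}\tau}\;e_0 .
\]
These are unit vectors. If $B$ is their Gram matrix, then $\tau B-\tilde B$ is positive semidefinite of rank at most one. By (F3),
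\begin{equation}
\label{eq:lift}
\tr\phi(\tilde B_X)\le f(X)\le1+\tr\phi(\tilde B_X).
\end{equation}
In both parts we start with the vectors~\eqref{eq:vectors}, add zero vectors until there are $n$ in all, and apply this conversion.

\medskip\noindent
\textbf{Part 1.} Use Design I with $T=2^\ell$ and $\ell=\lfloor(\log_2n)/17\rfloor$. The ladder has $T^{17}\le n$ elements, and $D=T^8$. By Lemma~\ref{lem:design}(a), (b), (d), together with~\eqref{eq:tail}, \eqref{eq:designI} and~\eqref{eq:lift}, we may take
\[
f_{\rm ch}=2+\frac\kappa{\ln T},\qquad f_-=1+DT^{-5/4},\qquad f_+=D\,\phi(\ln T).
\]
Lemma~\ref{lem:dist} gives $\dist(f)\ge(\frac12-o(1))T$. Since $T\ge n^{1/17}/2$, this is at least $n^{1/17}/5$ for large $n$.

\medskip\noindent
\textbf{Part 2.} Use Design II, where $r$ is the largest multiple of $4$ with $2\cdot2^{4098r}\le n$. The ladder has $N=2^{4098r}$ elements, and at least $N$ zero vectors are added. Put $\eps=2^{-r/6}$. For large $n$ we have $\eps\le n^{-c}$ with $c=1/25000$, so every $n^{-c}$-appraisal is an $\eps$-appraisal.

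In Lemma~\ref{lem:tall} we have $M=2^{3r/2}$ and $T=4^r$, so its hypothesis holds for large $r$. Given $g$, let $X$ be the set from that lemma. Let $A$ consist of $X$ and all the added elements, and take $A'$ from the lemma. Then $|A|=|A'|$ and $g(A\cup A')\le(1+\eps)g(A)$.

The zero vectors do not change the nonzero eigenvalues of $\tilde B_X$. Lemma~\ref{lem:design}(a) or (c), together with~\eqref{eq:tail}, \eqref{eq:designII} and~\eqref{eq:lift}, gives
\[
f(A)\le1+2^{0.82r}+\kappa .
\]
The set $A'$ contains some $Q^+$, so Lemma~\ref{lem:design}(d) gives $f(A')\ge2^r\phi(1)$. Since $0.18>1/6$, we conclude that $f(A)\le\eps f(A')$ for large $r$.
\end{proof}

\section{Limitations}

The lower bounds concern the worst subsets of a pool. They do not contradict the good correlations reported in~\cite{bbd} on particular collections of subsets, and the pools required by Theorem~\ref{thm:pool} may be very large.

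The results also need eigenvalues well past the point where $\phi$ saturates. If the kernel is scaled to have unit trace, every saturating function is within a factor $\kappa/\phi(1)$ of a modular function. More generally, the upper bound in the proof of Theorem~\ref{thm:log} holds with $n$ replaced by any large bound on the spectral radius of $\tau B$. Polynomial distortion therefore requires $\tau$ to be exponential in a power of $n$, as it is in our construction.

Finally, the tolerance $1+\eps$ in Theorems~\ref{thm:pool} and~\ref{thm:poly} cannot be removed. If $f$ is strictly increasing, then $1-e^{-Kf}$ is submodular for large $K$ and ranks all subsets exactly as $f$ does. Our theorems show that any such surrogate must separate some very good and very poor datasets by a tiny relative margin. They do not rule out selection guarantees that rest on exact optimality, on local optimality, or on optimizing $f$ directly.

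\end{document}
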